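\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Identifying Nonlinear Earnings Dynamics When Persistent and Transitory Shocks Are Dependent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies an earnings model in which persistent income is a nonlinear Markov process, transitory income is a moving average, and the two shocks received in a period are arbitrarily dependent. Under a completeness condition on past earnings, a range condition on future earnings and a slope restriction, nongaussianity identifies the moving average coefficients. Given these coefficients, the joint law of motion of persistent income and the transitory shock is nonparametrically identified. Serial correlation in transitory income is essential: without it, even the variance of the transitory shock is in general not identified. We give primitive conditions for a model with random persistence and for a nonparametric model of job changes.

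\vspace{0.3cm}
\noindent\textbf{Keywords:} Earnings dynamics, nonlinear persistence, dependent shocks, nonparametric identification
\end{abstract}

\section{Introduction}

This paper studies the nonlinear earnings dynamics (ED) model
\begin{align}
\left.\begin{array}{ll}
y_{it}=v_{it}+w_{it}, & \quad i=1,\ldots,n,\ \ t=1,\ldots,T,\\
v_{it}=Q_t(v_{it-1},\eta_{it}), & \quad t\geq 2,\\
w_{it}=\xi_{it}+a_1\xi_{it-1}+\ldots+a_q\xi_{it-q}.
\end{array}\right\}\label{eq:ed}
\end{align}
Only residual log earnings $y_{it}$ are observed. Persistent income $v_{it}$ has an unknown law of motion $Q_t$ and a shock $\eta_{it}$ of any dimension. Transitory income $w_{it}$ has unknown coefficients $a_1,\ldots,a_q$. Shocks are independent across periods, but $\eta_{it}$ and $\xi_{it}$ may be dependent in any way.

To our knowledge, earlier identification results allow either dependence or nonlinearity, but not both. \citet{bm23} identifies $a_1,\ldots,a_q$ with dependent shocks when $v_{it}$ is a random walk, and \citet{bm18} recovers joint distributions in linear models with known coefficients. \citet{abb}, building on \citet{hs08} and \citet{wilhelm}, identify a nonlinear $Q_t$ when transitory income is serially independent and independent of persistent income. The two components are also independent in \citet{gassiat}, in \citet{zhou}, and in the nonlinear model with MA(1) transitory income estimated by \citet{bbl}. \citet{hms} allow ARMA transitory income but keep a unit root. Yet the events that make persistence nonlinear, such as layoffs and job changes, also bring severance pay, spells without work and bonuses.

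We show that the two features can be identified together. In a panel of fixed length we recover the coefficients and, away from the first and last periods, the distribution of $(v_{it},\xi_{it})$ given $v_{it-1}$. We also recover the joint distribution of consumption and the unobserved income components, without a model of consumption. The moving average, usually regarded as a complication, is what makes this possible. When $q=0$, which is the model of \citet{abb} with dependent shocks, identification fails.

Neither of the existing techniques applies to \eqref{eq:ed}. With a nonlinear $Q_t$, the log characteristic function of earnings is not a sum over shocks. With dependent shocks, $y_{it}$ is informative about $v_{it-1}$ given $v_{it}$, so the conditional independence used by \citet{hs08} and \citet{hushum} fails. We instead use functions of future earnings that are unbiased for the unobserved state, as in the bridge functions of \citet{miao}, to identify a counterfactual earnings process. Unknown functions are then eliminated as in the Darmois--Skitovich argument \citep{klr,bm23}, with convolution operators in the place of characteristic functions.

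\section{Identification}\label{se:id}

This section states the main theorem, shows that it fails when $q=0$, and verifies its conditions in two models. We drop the index $i$, take $q$ as known, and set $a_0=1$ and $a_j=0$ for $j>q$.

Let $K_t(v,\cdot)$ be the distribution of $(Q_t(v,\eta_t),\xi_t)$, that is, of $(v_t,\xi_t)$ given $v_{t-1}=v$. Every kernel whose second marginal does not depend on $v$ arises in this way: let $\eta_t$ consist of $\xi_t$ and an independent uniform variable. If instead $\eta_t$ is uniform and $Q_t$ is strictly increasing in $\eta_t$, as in \citet{abb}, then $K_t$ determines $Q_t$ and the joint distribution of $(\eta_t,\xi_t)$.

\begin{assumption}\label{as:model}
(i) $(v_1,\xi_{1-q},\ldots,\xi_1),(\eta_2,\xi_2),\ldots,(\eta_T,\xi_T)$ are mutually independent, $\E\xi_t=0$ and $a_q\neq0$.
(ii) $v_1$ and each $\xi_t$ have moment generating functions that are finite near zero, $K_t(v,\cdot)$ is weakly continuous in $v$, and $\E e^{c|Q_t(v,\eta_t)|}\leq Ce^{C|v|}$ for some $c,C>0$ and all $v$.
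\end{assumption}

Part (ii) permits Pareto tails in the level of earnings. Let $\cE$ be the space of continuous functions, on a Euclidean space of the relevant dimension, such that
\[
\|f\|_\epsilon=\sup_x|f(x)|e^{-\epsilon|x|}<\infty\qquad\text{for every }\epsilon>0.
\]
Convergence in $\cE$ means convergence in each of these norms. Let $\cT=\{q+2,\ldots,T-q-1\}$ and $z_t=(y_1,\ldots,y_{t-q-1})$. The next assumption is the usual completeness condition \citep{np}, with past earnings as instruments.

\begin{assumption}\label{as:complete}
For $t\in\cT$ and $f\in\cE$, if $\E[f(v_t)\mid z_t]=0$ then $f=0$ on $\R$.
\end{assumption}

A feature is \emph{identified} if it is the same in all observationally equivalent models \eqref{eq:ed} that satisfy Assumptions \ref{as:model} and \ref{as:complete}. The remaining two assumptions are imposed only on the model that generates the data.

The part of $w_{t+j}$ that is already determined at $t$ is
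\[
m_{t,j}=\sum_{l=0}^{q-j}a_{j+l}\xi_{t-l},\qquad j=0,\ldots,q,
\]
so $m_{t,0}=w_t$. Future earnings depend on the past only through $v_t$ and $m_t=(m_{t,1},\ldots,m_{t,q})$. For $(v,m)\in\R^{1+q}$, let $P_tg(v,m)$ be the mean of $g(y_{t+1},\ldots,y_T)$ when $(v_t,m_t)$ is set to $(v,m)$. Let $\cG_t$ be the set of polynomials in $(y_{t+1},\ldots,y_{t+q})$ whose coefficients are functions in $\cE$ of $(y_{t+q+1},\ldots,y_T)$. We call $g\in\cG_t$ a \emph{proxy} for the polynomial $p$ if $P_tg=p$.

\begin{assumption}\label{as:proxy}
For $t\in\cT$, every polynomial in $(v,m)$ has a proxy, and the set of all proxies is dense in $\cE$.
\end{assumption}

This is a range condition. For a random walk without drift, $y_{t+q+1}$ is a proxy for $v$, $y_{t+j}-y_{t+q+1}$ is a proxy for $m_j$, and every polynomial in future earnings is a proxy. Finally, let $\mu_t(v)=\E Q_t(v,\eta_t)$.

\begin{assumption}\label{as:slope}
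For $t\geq2$, there is no integrable random variable $e$ such that $v\mapsto\E\mu_t(v+e)$ is affine with slope $0$ or $a_1$.
\end{assumption}

This holds if $\mu_t(v)/v$ has a limit other than $0$ or $a_1$ as $v\to\infty$. For a random walk it says that $a_1\neq1$. Below, constants count as gaussian.

\begin{theorem}\label{th:main}
Let \eqref{eq:ed} satisfy Assumptions \ref{as:model}--\ref{as:slope}, with $q\geq1$ and $T\geq2q+4$.
\begin{enumerate}
\item[(a)] If $\xi_t$ is nongaussian for some $q+2\leq t\leq T-q-2$, then $a_1,\ldots,a_q$ are identified.
\item[(b)] If $a_1,\ldots,a_q$ are identified or known, then the following are identified:
\[
\begin{array}{ll}
\text{the distribution of }\xi_t, & q+2\leq t\leq T-q-2,\\
\text{the distribution of }(y_1,\ldots,y_t,v_t,\xi_{t-q},\ldots,\xi_t),\quad & 2q+2\leq t\leq T-q-2,\\
\text{the kernel }K_t, & 2q+3\leq t\leq T-q-2.
\end{array}
\]
\item[(c)] Suppose that a vector $c_t$ is also observed, and maintain that the shocks after $t$ are independent of $c_t$ and the variables dated up to $t$, taken jointly. Then $c_t$ can be added to the second distribution in (b).
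\end{enumerate}
\end{theorem}

With $q=1$, six periods identify $a_1$ and eight identify $K_5$. Since $K_t$ is identified, the data reveal whether the two shocks are independent. In part (c), $c_t$ can contain consumption and assets of households that have no advance information. The regression of consumption on assets, $v_t$ and $\xi_{t-q},\ldots,\xi_t$ is then identified.

The proof has three steps. First, $y_t-v_t$ is independent of $z_t$. Substituting proxies for the powers of $v_t$ turns this into restrictions on observables. These restrictions identify the distribution that future earnings would have if $v_t$ were replaced by $v-w_t$, for any number $v$. In this counterfactual, $w_t$ is an error of the type in \citet{berkson}. Second, the counterfactuals at two adjacent dates give a convolution equation for the unknown kernel. Eliminating the kernel leaves an equation in the characteristic functions of the transitory shocks alone. Third, this equation is shown to have a unique solution.

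Nongaussianity cannot be dropped from part (a), whatever $Q_t$ is. If $q=1$ and the $\xi_t$ are i.i.d.\ $N(0,\sigma^2)$ and independent of persistent income, then $(a_1,\sigma^2)$ and $(1/a_1,a_1^2\sigma^2)$ are observationally equivalent. Nor can the slope $a_1$ be allowed in part (b). If $q=1$ and $v_t=a_1v_{t-1}+\eta_t$, then $y_t-a_1y_{t-1}=\eta_t+\xi_t-a_1^2\xi_{t-2}$. Earnings are then unchanged if an independent centred normal component $e$ is removed from $\eta_{t+2}$ and $(e,-e)/a_1^2$ is added to $(\eta_t,\xi_t)$.

The next theorem shows that $q\geq1$ cannot be dropped either, and that without it the only missing information is the marginal distribution of the transitory shocks.

\begin{theorem}\label{th:zero}
Let \eqref{eq:ed} satisfy Assumptions \ref{as:model} and \ref{as:complete}, with $q=0$, and let $2\leq t\leq T-1$.
\begin{enumerate}
\item[(a)] If $K_{t+1}(v\pm1,\cdot)\leq CK_{t+1}(v,\cdot)$ for some $C$ and all $v$, then the variance of $\xi_t$ is not identified.
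\item[(b)] If Assumption \ref{as:proxy} holds, then $\E[e^{i(r_1y_1+\ldots+r_ty_t+s\xi_t)}]/\E e^{is\xi_t}$ is identified for all $r$ and all small $s$. If in addition $t\geq3$ and the distributions of $\xi_{t-1}$ and $\xi_t$ are known, then $K_t$ is identified.
\end{enumerate}
\end{theorem}

The condition in (a) holds whenever $K_{t+1}$ has a positive density whose logarithm is uniformly Lipschitz in $v$, however nonlinear or nongaussian the model is. The proof moves part of next period's persistent shock into the current period and hides it with an opposite transitory shock. When $q\geq1$, such a transitory shock would reappear in later earnings.

We now give primitive conditions. The first model has random persistence,
\begin{align}
v_t=\rho_tv_{t-1}+\zeta_t,\qquad \eta_t=(\rho_t,\zeta_t),\label{eq:rp}
\end{align}
with $\rho_t$ bounded. A single event can erase part of a worker's history, shift persistent income and bring a one-time payment. The conditional mean is linear and the conditional variance is U-shaped, which is the pattern estimated by \citet{bbl}. Here one condition on observables replaces Assumptions \ref{as:complete} and \ref{as:proxy}.

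\begin{theorem}\label{th:rp}
Let \eqref{eq:ed} satisfy \eqref{eq:rp} and Assumption \ref{as:model}, with $q\geq1$, $T\geq2q+4$ and $\E\rho_t\notin\{0,a_1\}$. Suppose that for $t\in\cT$ no nonzero polynomial $p$ has $\E[p(y_{t+q+1})\mid z_t]=0$. Then the conclusions of Theorem \ref{th:main} hold in the class of all models satisfying \eqref{eq:rp} and Assumption \ref{as:model}, and $K_t$ determines the joint distribution of $(\rho_t,\zeta_t,\xi_t)$.
\end{theorem}

The second model is nonparametric. A worker changes jobs with probability $\pi$, so that
\begin{align}
K_t=(1-\pi)K^0_t+\pi K^1_t.\label{eq:job}
\end{align}
For stayers, $K^0_t(v,\cdot)$ is the distribution of $(v+\zeta_t,\xi^0_t)$, a random walk with dependent shocks. The pair $(\zeta_t,\xi^0_t)$ has a finite moment generating function near zero, and $\zeta_t+b\xi^0_t$ is ordinary smooth for $b\in\{0,a_0,\ldots,a_q\}$. Adapting \citet{fan}, we call $X$ ordinary smooth if $|\E e^{izX}|\geq c(1+|z|)^{-d}$ on a complex strip $|\mathrm{Im}\,z|\leq c$, for some $c,d>0$. Constants and linear combinations of independent Laplace and gamma variables are examples.

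For movers, $K^1_t(v,\cdot)$ has any density $p_t(v',\xi\mid v)$ that is smooth in $v$, has a $\xi$-marginal that does not depend on $v$, and is mean reverting in the tails: for some $0\leq\bar\rho<1$ and $c>0$,
\begin{align}
|\partial_v^k\,p_t(v',\xi\mid v)|\leq C_k\exp\{-c(|v'|-\bar\rho|v|)_+-c|\xi|\},\qquad k=0,1,\ldots\label{eq:mover}
\end{align}
The shock $\xi_t$ is centred afterwards. This shifts earnings by constants and has no effect on Assumptions \ref{as:complete}--\ref{as:slope}.

\begin{theorem}\label{th:job}
Fix $q\geq0$, coefficients with $a_q\neq0$, and kernels $K^0_t,K^1_t$ as above. Let the initial vector $(v_1,\xi_{1-q},\ldots,\xi_1)$ have a finite moment generating function near zero and centred $\xi$'s, and suppose that $\E[f(v_1)\mid y_1]=0$ implies $f=0$ for $f\in\cE$.\footnote{This holds if $v_1$ has full support and is independent of $w_1$. In that case $\E[f(v_1)e^{isv_1}]$ vanishes for small $s$, and hence for all $s$ by analyticity.} Then model \eqref{eq:job} satisfies Assumptions \ref{as:model}--\ref{as:slope} for all $\pi\in[0,1)$ outside a set that has no accumulation point in $[0,1)$.
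\end{theorem}

Condition \eqref{eq:mover} imposes no functional form. It holds, for example, for $v_t=\mu(v_{t-1})+\sigma(v_{t-1})\eta_t$ when $(\eta_t,\xi_t)$ is any finite mixture of nondegenerate bivariate normals, $|\mu(v)|\leq\bar\rho|v|+C$, and $\mu'$ and $\log\sigma$ are bounded together with all their derivatives. Since $\pi$ can be arbitrarily close to one, every such kernel $K_t^1$ is a limit in total variation, uniformly in $v$, of kernels covered by Theorem \ref{th:main}.

\section{Summary}

Independence between persistent and transitory shocks is not needed to identify a nonlinear earnings process, provided that transitory income is serially correlated. If it is serially independent, the model is in general not identified. Compared with the random walk result of \citet{bm23}, we use more periods, exponential moments and Assumptions \ref{as:complete} and \ref{as:proxy}. We do not know whether Assumption \ref{as:proxy} can be weakened to a completeness condition, and Theorem \ref{th:job} makes no claim at $\pi=1$.

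\appendix
\section{Appendix}

We use two published results.

\begin{theorem}\label{th:mar}\citep{marc}.
A log characteristic function that agrees with a polynomial near zero has degree at most two.
\end{theorem}

\begin{theorem}\label{th:kato}\citep[Theorem VII.1.9]{kato}.
Let $B(\pi)$ be a holomorphic family of compact operators on a Banach space, defined on a connected open set $O\subset\mathbb{C}$. If $I+B(\pi)$ is invertible for one $\pi\in O$, then it is invertible for all but finitely many $\pi$ in each compact subset of $O$.
\end{theorem}

Tildes refer to an observationally equivalent model that satisfies Assumptions \ref{as:model} and \ref{as:complete}. Let $\cF_t$ be generated by the initial vector and the shocks up to $t$. Let $\varphi_t$ be the log characteristic function of $\xi_t$. It is analytic near zero, and its values there determine the distribution of $\xi_t$. Functions may be complex valued. Three facts are used throughout.

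First, polynomials are dense in $\cE$. A $\|\cdot\|_\epsilon$-continuous linear functional on $\cE$ is given by a measure $\nu$ with $\int e^{\epsilon|x|}d|\nu|<\infty$. If all moments of $\nu$ vanish, then its Fourier transform is analytic with zero Taylor series, so $\nu=0$.

Second, $P_t$ maps $\cE$ continuously into $\cE$, and $\E[g\mid\cF_t]=P_tg(v_t,m_t)$. Indeed, Jensen's inequality gives $\E e^{\epsilon|Q_t(v,\eta_t)|}\leq(Ce^{C|v|})^{\epsilon/c}$ for $\epsilon\leq c$. By this bound, weak continuity and uniform integrability, the map $F\mapsto\E F(Q_t(v,\eta_t),\xi_t,x)$ is continuous from $\cE$ to $\cE$. The operator $P_t$ is a composition of such maps and linear substitutions. Jensen's inequality also gives $\E|Q_t(v,\eta_t)|=O(1+|v|)$.

Third, the operator
\[
W_tf(v,m)=\E f(v-w_t,m+m_t)
\]
is continuous on $\cE$. On polynomials, Taylor's formula writes it as the identity plus a constant coefficient differential operator that lowers degree. So on polynomials it is a bijection that commutes with derivatives and with $\wt W_t$.

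\begin{lemma}\label{lm:proxy}
Let $q\geq0$ and $t\in\cT$, and let Assumptions \ref{as:model}--\ref{as:proxy} hold.
(i) If $g$ is a proxy for $p$, then $\wt P_tg$ is the polynomial $\wt W_t^{-1}W_tp$.
(ii) $\wt W_t\wt P_t=W_tP_t$ on $\cE$.
\end{lemma}

\textbf{Proof of Lemma \ref{lm:proxy}:}
For $j\leq q$, the argument $m_j$ enters future earnings only as an additive term in $y_{t+j}$. Hence, in both models and for $g\in\cG_t$, $P_tg$ is a polynomial in $m$ with coefficients in $\cE$, and
\begin{align}
P_t\partial^\alpha g=\partial_m^\alpha P_tg,\label{eq:deriv}
\end{align}
where $\partial^\alpha$ differentiates in $(y_{t+1},\ldots,y_{t+q})$.

Suppose that $g\in\cG_t$ and $P_tg=0$. By \eqref{eq:deriv}, $\E[\partial^\alpha g\mid z_t]=0$ for all $\alpha$, which is a statement about observables. If $\wt P_tg\neq0$, let $m^\alpha f(v)$ be a nonzero term of highest total degree in $m$. Then $\wt P_t\partial^\alpha g=\alpha!f(v)$, so $\E[f(\wt v_t)\mid z_t]=0$, contrary to Assumption \ref{as:complete}. Thus $\wt P_tg=0$. We can therefore define a linear map on polynomials by $Gp=\wt P_tg$, where $g$ is any proxy for $p$. By \eqref{eq:deriv}, $G$ commutes with each $\partial_{m_j}$.

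Let $H=\wt W_t^{-1}W_t$. We show $Gp=Hp$ by induction on the degree of $p$, starting from $p=0$. By the induction hypothesis, $\partial_{m_j}(Gp-Hp)=(G-H)\partial_{m_j}p=0$. So $Gp-Hp=f(v)$ for some $f\in\cE$. Let $g_k$ be a proxy for $\partial_v^kp$, and consider the observed variable
\[
Z=\sum_{k=0}^{\deg p}\frac{(-y_t)^k}{k!}\,g_k(y_{t+1},\ldots,y_T).
\]
Taylor's formula gives $\E[Z\mid\cF_t]=p(v_t-y_t,m_t)=p(-w_t,m_t)$. This is independent of $z_t$, so
\[
\E[Z\mid z_t]=W_tp(0,0).
\]
In the other model, $\wt P_tg_0=Hp+f$, and $\wt P_tg_k=\partial_v^kHp$ for $k\geq1$ by the induction hypothesis. The same calculation gives
\[
\E[Z\mid z_t]=\wt W_tHp(0,0)+\E[f(\wt v_t)\mid z_t].
\]
Since $\wt W_tH=W_t$, Assumption \ref{as:complete} gives $f=0$. This proves (i). The identity in (ii) then holds on proxies, and it extends to $\cE$ by density and continuity.\hfill$\square$

The \emph{spectrum} of a bounded function is the support of its distributional Fourier transform, normalized so that $e^{i\omega v}$ has spectrum $\{\omega\}$. Convolution with a complex measure that has an exponential moment multiplies $e^{i\omega v}$ by a smooth function of $\omega$, called its \emph{symbol}, and multiplies Fourier transforms by that symbol. So if such a convolution annihilates a bounded function, its symbol vanishes on the spectrum of that function.

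Now let $q\geq1$ and fix $t$ with $t-1,t\in\cT$. Define
\[
\Sigma=\{(\theta,\omega)\in\R^2:\ \omega\text{ is in the spectrum of }v\mapsto\E e^{i\theta Q_t(v,\eta_t)}\}.
\]
For $s=(s_0,\ldots,s_q)$, let $\lambda_l=\sum_{j=0}^{q-l}a_{j+l}s_j$. Then $\lambda_1,\ldots,\lambda_q$ depend only on $r=(s_0,\ldots,s_{q-1})$. For small $\theta$, $\omega$ and $r$, let
\[
L(r)=\sum_{l=1}^q\big[\varphi_{t-l}(\lambda_l+a_l\theta-a_{l-1}\omega)-\varphi_{t-l}(\lambda_l)\big].
\]

\begin{lemma}\label{lm:affine}
Let Assumptions \ref{as:model}--\ref{as:proxy} hold. For every $(\theta,\omega)\in\Sigma$ close to the origin, $L-\wt L$ is affine in $r$ on a fixed neighbourhood of zero. It is constant in $r$ if $\wt a_j=a_j$ for all $j$.
\end{lemma}

\textbf{Proof of Lemma \ref{lm:affine}:}
Let $\E^v$ denote expectation when $v_{t-1}$ is replaced by $v-w_{t-1}$, the shocks keep their distribution, and \eqref{eq:ed} generates the variables from $t$ onwards. For $g\in\cE$,
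\[
\E^vg(y_t,\ldots,y_T)=W_{t-1}P_{t-1}g(v,0),
\]
which is the same in both models by Lemma \ref{lm:proxy}(ii). Let $p$ be a polynomial and take $g=e^{i\theta y_t}g^*$, where $g^*$ is a proxy at date $t$ for $\wt W_tp$. By Lemma \ref{lm:proxy}(i), $\wt P_tg^*=W_tp$. Hence
\[
\E^v\big[e^{i\theta y_t}\,\wt W_tp(v_t,m_t)\big]=\wt\E^v\big[e^{i\theta y_t}\,W_tp(\wt v_t,\wt m_t)\big].
\]
By density this holds for all $p\in\cE$. Take $p(v,m)=\exp(-is_0v+i\sum_{j\geq1}s_jm_j)$. Then $W_tp=p\,\E e^{iX}$, where $X=\sum_{j=0}^qs_jm_{t,j}=\sum_{l=0}^q\lambda_l\xi_{t-l}$. Replacing $\theta$ by $\theta+s_0$ shows that, for small $s$,
\begin{align}
\E^v\big[e^{i\theta y_t+iX}\big]\big/\E e^{iX}\quad\text{is the same in both models for all $v$ and $\theta$.}\label{eq:ratio}
\end{align}

Fix a small $\theta$. The ratio in \eqref{eq:ratio} equals $D_rk_{\lambda_0}(v)$, where
\begin{align*}
k_x(v)&=\E\big[e^{i\theta Q_t(v,\eta_t)+i(x+\theta)\xi_t}\big]e^{-\varphi_t(x)},\\
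D_rf(v)&=\E\Big[f(v-w_{t-1})\prod_{l=1}^qe^{i(\lambda_l+a_l\theta)\xi_{t-l}-\varphi_{t-l}(\lambda_l)}\Big].
\end{align*}
The functions $k_x$ are bounded. The operators $D_r$ and $\wt D_r$ are convolutions, so they all commute. Because $t-q-1\geq2$, the shocks in $w_{t-1}$ are independent, and the symbol of $D_r$ at small $\omega$ is $\exp\{L(r)+\varphi_{t-q-1}(-a_q\omega)\}$.

Since $a_q\neq0$, we can use $r$ and $x=\lambda_0$ as coordinates in place of $s$. Let $\beta=\wt a_q/a_q\neq0$. Then $\wt\lambda_0=\beta(x+\ell(r))$ for a linear function $\ell$, which is zero if the coefficients of the two models agree. So \eqref{eq:ratio} reads
\[
D_rk_x=\wt D_r\wt k_{\beta(x+\ell(r))}\qquad\text{for all small $r$ and $x$.}
\]
At the point $(0,x+\ell(r))$ it reads $D_0k_{x+\ell(r)}=\wt D_0\wt k_{\beta(x+\ell(r))}$. Eliminating $\wt k$ gives
\begin{align}
U_rk_x=V_rk_{x+\ell(r)},\qquad U_r=\wt D_0D_r,\quad V_r=\wt D_rD_0.\label{eq:uv}
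\end{align}
Using \eqref{eq:uv} three times, for small $r$ and $r'$,
\[
V_{r+r'}U_rU_{r'}k_x=V_{r+r'}V_rV_{r'}k_{x+\ell(r+r')}=V_rV_{r'}U_{r+r'}k_x.
\]
Take $x=-\theta$, so that $k_x$ is a nonzero multiple of $\E e^{i\theta Q_t(v,\eta_t)}$. The operators on the far left and far right must then have the same symbol at every $\omega$ with $(\theta,\omega)\in\Sigma$. Write $\Lambda=L-\wt L$. The ratio of the symbols of $U_r$ and $V_r$ is $e^{\Lambda(r)-\Lambda(0)}$, so
\[
\Lambda(r+r')-\Lambda(r)-\Lambda(r')+\Lambda(0)\in2\pi i\mathbb{Z}.
\]
The left side is continuous and vanishes at $r=0$. Hence it is zero and $\Lambda$ is affine. If $\ell=0$, then \eqref{eq:uv} shows directly that the symbols of $U_r$ and $V_r$ agree at $\omega$, so $\Lambda$ is constant.\hfill$\square$

\begin{lemma}\label{lm:spec}
Let Assumptions \ref{as:model} and \ref{as:slope} hold, and let $b\in\{0,a_1\}$. Every neighbourhood of the origin contains a point $(\theta,\omega)\in\Sigma$ with $\omega\neq b\theta$.
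\end{lemma}

\textbf{Proof of Lemma \ref{lm:spec}:}
Suppose not. Then there is $\epsilon>0$ such that, for all small $\theta$, the spectrum of $F_\theta(v)=\E e^{i\theta(Q_t(v,\eta_t)-bv)}$ meets $(-\epsilon,\epsilon)$ at most in $0$. Let $e$ have a Schwartz density whose Fourier transform is supported in $(-\epsilon,\epsilon)$. The function $\E F_\theta(v+e)$ is bounded and its spectrum lies in $\{0\}$, so it is constant in $v$. Differentiate at $\theta=0$, which is allowed because $\E|Q_t(v,\eta_t)|=O(1+|v|)$. It follows that $\E\mu_t(v+e)-bv$ is constant, contrary to Assumption \ref{as:slope}.\hfill$\square$

\textbf{Proof of Theorem \ref{th:main}:}
(a) Choose $t$ such that $t-1,t\in\cT$ and $\xi_{t-1}$ is nongaussian. Write $\varphi=\varphi_{t-1}$ and $\wt\varphi=\wt\varphi_{t-1}$. The analytic function $\varphi'''$ is not identically zero. Among $\lambda_1,\ldots,\lambda_q$, only $\lambda_1=\sum_{j=1}^qa_js_{j-1}$ involves $s_{q-1}$. Applying $\partial^2/\partial s_{q-1}\partial s_{j-1}$ in Lemma \ref{lm:affine} therefore gives, for $j=1,\ldots,q$,
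\begin{align}
a_qa_j\big[\varphi''(\lambda_1+a_1\theta-\omega)-\varphi''(\lambda_1)\big]
=\wt a_q\wt a_j\big[\wt\varphi''(\wt\lambda_1+\wt a_1\theta-\omega)-\wt\varphi''(\wt\lambda_1)\big].\label{eq:second}
\end{align}
By Lemma \ref{lm:spec}, there are points $(\theta_n,\omega_n)\to(0,0)$ in $\Sigma$ with $a_1\theta_n-\omega_n\neq0$. Fix a small $r$ with $\varphi'''(\lambda_1)\neq0$. For large $n$ the left bracket in \eqref{eq:second} is nonzero, and the case $j=q$ shows that the right bracket is nonzero too. Dividing by that case gives
\[
\wt a_j=\beta a_j,\qquad j=1,\ldots,q.
\]
It remains to show that $\beta=1$.

We now have $\wt\lambda_1=\beta\lambda_1$. Put $f=\varphi''$, $g(\lambda)=\beta^2\wt\varphi''(\beta\lambda)$, $\delta=a_1\theta-\omega$ and $\delta'=a_1\theta-\omega/\beta$. Then \eqref{eq:second} becomes
\begin{align}
f(\lambda+\delta)-f(\lambda)=g(\lambda+\delta')-g(\lambda)\label{eq:fg}
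\end{align}
for all small $\lambda$ and all $(\theta,\omega)\in\Sigma$ near the origin. Along the sequence above, $\delta_n\neq0$ and $\delta_n,\delta_n'\to0$. The analytic functions $f$ and $g$ are not constant, so there is a small $\lambda^*$ with $f'(\lambda^*)g'(\lambda^*)\neq0$. Evaluating \eqref{eq:fg} at $\lambda^*$ shows that $\delta_n'/\delta_n$ converges to a real number $\gamma\neq0$. Dividing \eqref{eq:fg} by $\delta_n$ then gives $f'=\gamma g'$. Substituting this in \eqref{eq:fg} and expanding to second order,
\[
\frac{\gamma\delta_n-\delta_n'}{\delta_n^2}\,g'(\lambda)\ \longrightarrow\ \frac{\gamma(\gamma-1)}{2}\,g''(\lambda).
\]
The fraction on the left is real, and it converges because $g'(\lambda^*)\neq0$. If $\gamma\neq1$, then $g''=dg'$ for a real $d$, so $\varphi'''(\lambda)=\varphi'''(0)e^{d\lambda}$ with $\varphi'''(0)\neq0$. But $\varphi(-\lambda)=\overline{\varphi(\lambda)}$, so $|\varphi'''|$ is even and $d=0$. Then $\varphi$ is a cubic polynomial, contrary to Theorem \ref{th:mar}. Hence $\gamma=1$ and $f'=g'$.

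Equation \eqref{eq:fg} now gives $f(\lambda^*+\delta)=f(\lambda^*+\delta')$. Since $f$ is injective near $\lambda^*$, we have $\delta=\delta'$, that is $\omega=\omega/\beta$, for all $(\theta,\omega)\in\Sigma$ near the origin. By Lemma \ref{lm:spec} with $b=0$, some such point has $\omega\neq0$. So $\beta=1$.

(b) Let $t-1,t\in\cT$ and $\psi=\varphi_{t-1}-\wt\varphi_{t-1}$. The coefficients of the two models agree, so $L-\wt L$ is constant. Differentiating in $s_{q-1}$ gives $\psi'(\lambda+\delta_n)=\psi'(\lambda)$, where $0\neq\delta_n\to0$ is again supplied by Lemma \ref{lm:spec}. Hence $\psi''=0$. Also $\psi(0)=\psi'(0)=0$, because the shocks have mean zero. So $\psi=0$, which is the first claim.

Let $2q+2\leq t\leq T-q-2$. The first claim covers $\xi_{t-q},\ldots,\xi_t$, so $\wt W_t=W_t$. By Lemma \ref{lm:proxy}(i), a proxy $g$ for $p$ also satisfies $\wt P_tg=p$. For every bounded function $h$ of $(y_1,\ldots,y_t)$,
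\begin{align}
\E[h\,p(v_t,m_t)]=\E[hg]=\E[h\,p(\wt v_t,\wt m_t)].\label{eq:joint}
\end{align}
The outer equality extends from polynomials to all $p\in\cE$, so the distribution of $(y_1,\ldots,y_t,v_t,m_t)$ is identified. Since $a_q\neq0$, $(y_t-v_t,m_t)$ is a known invertible linear function of $(\xi_{t-q},\ldots,\xi_t)$. This gives the second claim.

Let $2q+3\leq t\leq T-q-2$. For a polynomial $F$, write $K_tF(v)=\E F(Q_t(v,\eta_t),\xi_t)$. The second claim at dates $t-1$ and $t$ gives
\begin{align*}
\E[K_tF(\wt v_{t-1})\mid z_{t-1}]&=\E[K_tF(v_{t-1})\mid z_{t-1}]=\E[F(v_t,\xi_t)\mid z_{t-1}]\\
&=\E[F(\wt v_t,\wt\xi_t)\mid z_{t-1}]=\E[\wt K_tF(\wt v_{t-1})\mid z_{t-1}].
\end{align*}
By Assumption \ref{as:complete}, $K_tF=\wt K_tF$. The distribution $K_t(v,\cdot)$ has an exponential moment and so is determined by its moments. Hence $K_t=\wt K_t$.

(c) In both models $\E[g\mid\cF_t,c_t]=\E[g\mid\cF_t]$. So \eqref{eq:joint} remains true when $h$ also depends on $c_t$.\hfill$\square$

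\textbf{Proof of Theorem \ref{th:zero}:}
(a) Let $Nf(v)=[f(v+1)+f(v-1)]/2$ and $\delta=1/(2C)$. Note that $C\geq1$. Define
\[
\wt K_{t+1}=(1+\delta)\sum_{n\geq0}(-\delta N)^nK_{t+1},
\]
where $N$ acts on the argument $v$. We have $0\leq N^nK_{t+1}\leq C^nK_{t+1}$ and $\sum_{n\geq1}(\delta C)^n=1$, so $0\leq\wt K_{t+1}\leq2(1+\delta)K_{t+1}$. The weights $(1+\delta)(-\delta)^n$ sum to one, so $\wt K_{t+1}$ is a probability kernel with the same $\xi$-marginal as $K_{t+1}$. It satisfies Assumption \ref{as:model}(ii) by the upper bound and the uniform convergence of the series.

Let $e$ be independent of all other variables, equal to $0$ with probability $1/(1+\delta)$ and otherwise equal to $\pm1$ with equal probabilities. Then $\E f(v+e)=(I+\delta N)f(v)/(1+\delta)$, so
\[
\E\wt K_{t+1}(v+e,\cdot)=K_{t+1}(v,\cdot).
\]
Set $\wt v_t=v_t+e$ and $\wt\xi_t=\xi_t-e$, use $\wt K_{t+1}$ in period $t+1$, and keep the other kernels. The joint distribution of earnings and of all $v_\tau$ with $\tau\neq t$ is unchanged. Assumption \ref{as:complete} also holds at $t$. Indeed, $\|\delta Nf\|_\epsilon\leq\delta e^\epsilon\|f\|_\epsilon$ and $\delta e^\epsilon<1$ for small $\epsilon$, so $I+\delta N$ is injective on $\cE$. The variance of $\wt\xi_t$ exceeds that of $\xi_t$.

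(b) Apply Lemma \ref{lm:proxy}(i) to a proxy for $\wt W_tp$. For bounded $h(y_1,\ldots,y_t)$, this gives $\E[h\,\wt W_tp(v_t)]=\E[h\,W_tp(\wt v_t)]$ for polynomials $p$, and hence for $p\in\cE$. Taking $p(v)=e^{-isv}$ and $h=e^{i(r_1y_1+\ldots+r_ty_t+sy_t)}$ proves the first claim. If the distributions of $\xi_{t-1}$ and $\xi_t$ are known, then $\wt W_{t-1}=W_{t-1}$ and $\wt W_t=W_t$. The argument from \eqref{eq:joint} onwards then identifies $K_t$.\hfill$\square$

The last two proofs use a common construction. Let $R_tf(v)$ be $P_t$ applied to $f(y_{t+q+1})$, which does not depend on $m$. Let $\cE^\infty$ be the space of smooth functions with all derivatives in $\cE$, where convergence means convergence of each derivative.

\begin{lemma}\label{lm:build}
Let $\cH$ denote either the polynomials or $\cE^\infty$. Suppose that $P_t$ maps $\cH$ into $\cH$ and that $R_t$ is a bijection of $\cH$. If $\cH=\cE^\infty$, suppose also that $P_t$ and $R_t^{-1}$ are continuous on $\cH$. Then Assumption \ref{as:proxy} holds at $t$ with proxies in $\cH$.
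\end{lemma}

\textbf{Proof of Lemma \ref{lm:build}:}
For $f\in\cH$, let $g=y_{t+1}^{\alpha_1}\cdots y_{t+q}^{\alpha_q}\,(R_t^{-1}f)(y_{t+q+1})$. Then $P_tg$ is $m^\alpha f(v)$ plus terms of lower degree in $m$ with coefficients in $\cH$. Induction on the degree in $m$ gives a linear map $S$, from polynomials in $m$ with coefficients in $\cH$ to $\cG_t\cap\cH$, such that $P_tS=I$. In particular, every polynomial has a proxy.

If $\cH$ is the space of polynomials, every polynomial in future earnings is a proxy, and density follows. If $\cH=\cE^\infty$, then $S$ is continuous for each fixed degree in $m$. Polynomials are dense in $\cE^\infty(\R)$, as is seen by approximating a $k$th derivative in $\cE$ and integrating $k$ times. Given a polynomial $g$, we can thus choose polynomials $p_n\to P_tg$ in $\cE^\infty$ with bounded degree in $m$. Then $g+S(p_n-P_tg)$ is a proxy for $p_n$ and converges to $g$. So the closure of the proxies contains the polynomials and equals $\cE$.\hfill$\square$

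\textbf{Proof of Theorem \ref{th:rp}:}
Consider the true model or any observationally equivalent model in the class. By \eqref{eq:rp}, $P_t$ maps polynomials to polynomials without raising the degree. Also
\[
\E[R_tp(v_t)\mid z_t]=\E[p(y_{t+q+1})\mid z_t],
\]
which is nonzero for every nonzero polynomial $p$. So $R_t$ is injective, and hence bijective, on the polynomials of degree at most $k$, for each $k$. The display then shows that Assumption \ref{as:complete} holds for polynomial $f$, and Lemma \ref{lm:build} gives Assumption \ref{as:proxy} with polynomial proxies. Assumption \ref{as:slope} holds in the true model because $\mu_t$ is affine with slope $\E\rho_t$.

When only polynomial proxies are used, the proofs of Lemma \ref{lm:proxy} and Theorem \ref{th:main} apply Assumption \ref{as:complete} only to polynomials. Their conclusions therefore hold. Finally, $K_t$ gives the characteristic function of $(\rho_t,\zeta_t,\xi_t)$ at the points $(\theta v,\theta,x)$, which are dense in $\R^3$.\hfill$\square$

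\textbf{Proof of Theorem \ref{th:job}:}
Assumption \ref{as:model} follows from \eqref{eq:mover} and the conditions on stayers. Consider the operators
\[
A_\pi f(v)=\E\Big[f\Big(v_{t+n}+\sum_{j=1}^nb_j\xi_{t+j}\Big)\ \Big|\ v_t=v\Big].
\]
The choice $n=1$, $b_1=0$ is the transition operator of persistent income, and the choice $n=q+1$, $b_j=a_{q+1-j}$ is $R_t$. We show that, outside an exceptional set of $\pi$, each of these finitely many operators is injective on $\cE$ and has a continuous inverse on $\cE^\infty$. Let $\cC_\epsilon$ be the Banach space of continuous functions with $\|f\|_\epsilon<\infty$, for $\epsilon\leq\epsilon_0$ and a sufficiently small $\epsilon_0$.

Conditioning on the periods in which the worker moves gives $A_\pi=(1-\pi)^nA_0+B_\pi$, where $B_\pi$ is a polynomial in $\pi$ with operator coefficients and $B_0=0$. A pattern whose first move is at $t+j$ contributes a multiple of
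\[
\E\int p_{t+j}(v',\xi\mid v+X)\,F(v',b_j\xi+X')\,dv'd\xi.
\]
Here $X=\sum_{l<j}\zeta_{t+l}$ and $X'=\sum_{l<j}b_l\xi^0_{t+l}$, and $F$ is the mean of $f$ over the later periods of the pattern. By \eqref{eq:mover},
\[
\int|\partial_v^kp_t(v',\xi\mid v)|\,e^{\epsilon|v'|+\epsilon|b_j\xi|}\,dv'd\xi\leq C_{k,\epsilon}(1+|v|)e^{\bar\rho\epsilon|v|}.
\]
The case $k=0$ and the exponential moments of the stayers' shocks give $|F(v',x)|\leq C\|f\|_\epsilon e^{\epsilon(|v'|+|x|)}$. Differentiating under the integral, we obtain
\begin{align}
\|(B_\pi f)^{(k)}\|_{\epsilon'}\leq C_{k,\epsilon,\pi}\|f\|_\epsilon,\qquad k\geq0,\quad \epsilon'=(1+\bar\rho)\epsilon/2<\epsilon.\label{eq:smooth}
\end{align}

Next, $A_0f(v)=\E f(v+Y)$, where $Y=\sum_j(\zeta_{t+j}+b_j\xi^0_{t+j})$ is ordinary smooth. For a large integer $d$, the function $1/[(1+z^2)^d\,\E e^{izY}]$ is analytic and $O(|z|^{-2})$ on a strip around the real line. By shifting the contour, it equals $\int e^{izx}\kappa(x)dx$ for an exponentially decaying function $\kappa$. Let
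\[
Jf=(1-\partial_v^2)^d\int f(\cdot+x)\kappa(x)dx.
\]
The convolution of $\kappa$ with the distribution of $Y$ is a fundamental solution of $(1-\partial_v^2)^d$. Hence $JA_0f=f$ as distributions for $f\in\cC_\epsilon$, so $A_0$ is injective. Likewise $A_0Jf=f$ when all derivatives of $f$ are in $\cC_\epsilon$. The operator $J$ is continuous on $\cE^\infty$, and \eqref{eq:smooth} also holds for $JB_\pi$. Therefore
\[
A_\pi=A_0M_\pi,\qquad M_\pi=(1-\pi)^nI+JB_\pi,
\]
and $JB_\pi$ is compact on $\cC_\epsilon$ by the Arzel\`a--Ascoli theorem.

Since $M_0=I$, Theorem \ref{th:kato} applies to $(1-\pi)^{-n}JB_\pi$ on $\mathbb{C}\setminus\{1\}$. Thus $M_\pi$ is invertible on $\cC_{\epsilon_0}$ for $\pi$ outside a set with no accumulation point in $[0,1)$. For such $\pi$ and $\epsilon\leq\epsilon_0$, $M_\pi$ is injective on $\cC_\epsilon\subset\cC_{\epsilon_0}$, and so invertible there by the Fredholm alternative. It therefore has a continuous inverse on $\cE$. The identity
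\[
M_\pi^{-1}=(1-\pi)^{-n}(I-JB_\pi M_\pi^{-1})
\]
and \eqref{eq:smooth} show that this inverse is also continuous on $\cE^\infty$. So $A_\pi$ is injective on $\cE$ and has the continuous inverse $M_\pi^{-1}J$ on $\cE^\infty$.

If $\E[f(v_t)\mid z_t]=0$, then $\E[f^*(v_1)\mid y_1]=0$, where $f^*$ is obtained from $f$ by applying $t-1$ transition operators. Hence $f^*=0$, and $f=0$ by injectivity. This is Assumption \ref{as:complete}. The operator $P_t$ is continuous on $\cE^\infty$: in each period, differentiate the integrand for stayers, and move the derivatives in $v$ onto the density for movers. Lemma \ref{lm:build} then gives Assumption \ref{as:proxy}.

Finally, $\mu_t(v)=(1-\pi)(v+\E\zeta_t)+\pi\mu^1_t(v)$, where the movers' mean satisfies $|\mu^1_t(v)|\leq\bar\rho|v|+C$ by \eqref{eq:mover}. Suppose that Assumption \ref{as:slope} fails at the same date and with the same slope for two values of $\pi$, with variables $e$ and $e'$ that we take to be independent. Averaging both means over $e+e'$ and subtracting shows that $\E\mu^1_t(v+e+e')-v$ is constant. This is impossible because $\bar\rho<1$. So Assumption \ref{as:slope} fails for only finitely many $\pi$.\hfill$\square$

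\end{document}
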